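# A Short Proof of Asymptotic Normality for Marginal Structural Models with Propensity-Score Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell and Yamauchi (2021) showed that inverse probability weights built from a fixed-effects logit or probit model give consistent and asymptotically normal estimates of a marginal structural model, with the same limiting variance as the true weights. Their proof rests on higher-order expansions from the theory of nonlinear panels. We give a short proof that does not use this theory. After an explicit one-step shift of each unit effect, the gradient of the full log-likelihood has vanishing Euclidean length. A single concavity inequality then controls all of the first-stage estimates at once. The only tool needed from time series is the covariance inequality for mixing variables. The argument also relaxes the requirement that the numbers of units and periods be proportional to $N/T^2\to0$.

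## 1 Introduction

Studies of time-varying treatments often face two kinds of confounding. Treatment responds to covariates that earlier treatment has changed, and it also responds to stable traits that nobody has measured. Inverse probability of treatment weighting (IPTW) for marginal structural models (MSMs) addresses the first kind (Robins, Hernán, and Brumback, 2000). Blackwell and Yamauchi (2021), henceforth BY, address the second by giving each unit its own intercept in the propensity score. Their Theorem 1 says that in a long panel the estimation of these intercepts has no first-order effect on the MSM estimator.

The proof in BY has four layers. It takes the convergence rate of the common slope from Fernández-Val and Weidner (2016). It expands each estimated intercept through a Legendre transformation, using derivatives up to order four. It makes these expansions uniform over units with an eighth-moment maximal inequality. Finally, it bounds five error terms in an expansion of the estimating equation. We know of no other proof. (Manso, 2026, applies the estimator and also cites a 2024 version of BY, which we have not seen. Our comparisons are with the 2021 paper.)

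In this paper, we replace the first three layers with one application of concavity and reduce the fourth to two terms. Two observations make this possible. First, the positivity assumption of BY forces the regressors to be bounded. Second, if the slope is held at its true value and each intercept is moved by one scoring step, the resulting point nearly solves all of the likelihood equations, including those for the slope. The maximizer is so close to this point that the Cauchy–Schwarz inequality removes the difference. We need no preliminary consistency argument for the first stage, no profile likelihood, and no maximal inequality.

We build on several established ideas. Locating an estimator near an explicit approximation by convexity is the method of Hjort and Pollard (1993). Bounds in terms of the gradient appear in Kuchibhotla (2018) and in Chardon, Lerasle, and Mourtada (2024, Lemma 3). Our scoring step is the familiar leading term in expansions of estimated fixed effects (Hahn and Newey, 2004). The use of mixing to decouple early scores from the final periods comes from BY. Our contribution is the choice of center and scale that lets these ideas do the whole job.

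The shortcut has limits. It uses the bounded regressors and concave likelihood of this setting, and it does not yield the bias formulas or limit distribution of the first-stage slope. Those are the subject of Fernández-Val and Weidner (2016) and, for unbalanced panels, Czarnowske and Stammann (2026). In related work, Huang (2026) inserts estimated fixed effects into cross-sectional moments when $\sqrt N/T\to0$, but with a linear first stage and orthogonalized moments.

Section 2 shows the idea without covariates, and Section 3 reviews the estimator. Section 4 states the assumptions and the theorem, and Section 5 concludes. Appendices A and B contain the entire proof. Appendix C supports the comparison with the assumptions of BY and is not used in the proof.

## 2 Simple Illustration: A Logit Model without Covariates

Suppose that, given $\alpha_i$, the treatments $D_{i1},\dots,D_{iT}$ are independent with success probability $\pi_i=F(\alpha_i)$. Here $F$ is logistic and $\pi_i$ is bounded away from 0 and 1. Let $\hat\pi_i$ be the share of treated periods, so that the average score of unit $i$ at intercept $\alpha$ is $\hat\pi_i-F(\alpha)$.

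At the true intercepts, each score has order $T^{-1/2}$. The vector of $N$ scores thus has length of order $\sqrt{N/T}$, which does not vanish when $N$ and $T$ are proportional. Now evaluate the scores at $\alpha_i+\xi_i$, where

$$
\xi_i=\frac{\hat\pi_i-\pi_i}{\pi_i(1-\pi_i)}.
$$

The linear term cancels, each score is $O(\xi_i^2)$, and the length drops to order $\sqrt N/T$. Concavity places the maximizer within a comparable Euclidean distance of this point.

Euclidean distance is the right measure here because

$$
\Big|N^{-1/2}\sum_i r_iR_i\Big|\le\Big(\sum_i r_i^2\Big)^{1/2}\Big(N^{-1}\sum_iR_i^2\Big)^{1/2}. \tag{2.1}
$$

An error vector $(r_1,\dots,r_N)$ of vanishing length is therefore negligible at the $\sqrt N$ scale, however it depends on the data. What remains is the effect of the $\xi_i$, which are explicit and independent across units. The general proof follows the same plan.

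## 3 Review of the Fixed-effects Weighting Estimator

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, we observe covariates $X_{it}$ and then a binary treatment $D_{it}$. The outcome $Y_i$ is recorded after period $T$, and $\alpha_i$ is an unobserved scalar. Overlines denote histories. The potential outcomes are $Y_i(\overline d)$, with $Y_i=Y_i(\overline D_{iT})$.

Fix $k\ge0$ and let $\underline D_i=(D_{i,T-k},\dots,D_{iT})$. For $d\in\{0,1\}^{k+1}$, put $Y_i(d)=Y_i(\overline D_{i,T-k-1},d)$. The MSM and the treatment model are

$$
\mathbb E[Y_i(d)]=g(d;\gamma_0),\qquad
\mathbb P(D_{it}=1\mid \overline X_{it},\overline D_{i,t-1},\alpha_i)=F(V_{it}^\top\beta_0+\alpha_i). \tag{3.1}
$$

Here $\gamma_0\in\mathbb R^J$, the regressor $V_{it}\in\mathbb R^p$ is a function of $(\overline X_{it},\overline D_{i,t-1})$, and $F$ is the standard logistic or normal distribution function.

Let $\ell_{it}(z)=D_{it}\log F(z)+(1-D_{it})\log\{1-F(z)\}$. The first stage chooses $(\hat\beta,\hat\alpha_1,\dots,\hat\alpha_N)\in\mathbb R^{p+N}$ to maximize $\sum_{i,t}\ell_{it}(V_{it}^\top\hat\beta+\hat\alpha_i)$. For a given $h:\{0,1\}^{k+1}\to\mathbb R^J$, define

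$$
W_i(\beta,\alpha)=\exp\Big\{-\sum_{t=T-k}^T\ell_{it}(V_{it}^\top\beta+\alpha)\Big\},\qquad
U_i(\gamma,\beta,\alpha)=W_i(\beta,\alpha)\,h(\underline D_i)\{Y_i-g(\underline D_i;\gamma)\}.
$$

The weight is the product of inverse treatment probabilities over all $k+1$ periods of the MSM, as in the appendix of BY. The IPTW-FE estimator $\hat\gamma$ is a root of

$$
\hat\Psi(\gamma)=\frac1N\sum_{i=1}^NU_i(\gamma,\hat\beta,\hat\alpha_i). \tag{3.2}
$$

We write $W_i=W_i(\beta_0,\alpha_i)$, $\hat W_i=W_i(\hat\beta,\hat\alpha_i)$, $U_i=U_i(\gamma_0,\beta_0,\alpha_i)$, and $\Psi(\gamma)=\mathbb E[U_i(\gamma,\beta_0,\alpha_i)]$.

## 4 Large-sample Properties

### 4.1 Setting and Assumptions

The law of a unit's data may change with $N$ and $T$. The letters $c$ and $C$ denote positive constants that do not depend on $i,t,N,T$ and may change from line to line. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

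**Assumption 1 (Sequential Ignorability).** For every $t$ and $\overline d$, $Y_i(\overline d)$ is independent of $D_{it}$ given $\overline X_{it}$, $\overline D_{i,t-1}=\overline d_{t-1}$, and $\alpha_i$.

**Assumption 2 (Treatment Process).**

(i) *(Asymptotics)* $N,T\to\infty$ with $N/T^2\to0$.

(ii) *(Sampling)* Units are i.i.d. For each $d$, let $Z_{it}=(D_{it},V_{it})$ for $t\le T$ and $Z_{i,T+1}=Y_i(d)$. Given $\alpha_i$, the strong mixing coefficient of this sequence at lag $m$ is almost surely at most $Cm^{-\mu}$, where $\mu>2$.

(iii) *(Positivity)* For some $\epsilon>0$, almost surely $c\le F(V_{it}^\top\beta+\alpha)\le1-c$ for all $(\beta,\alpha)$ within distance $\epsilon$ of $(\beta_0,\alpha_i)$.

(iv) *(Within-unit variation)* If $p\ge1$, then $\mathbb E[S]\succeq cI$ for all large $N,T$, where $S$ is the average over units of the covariance matrix of $V_{i1},\dots,V_{iT}$, with divisor $T$.

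**Assumption 3 (Outcome Model).**

(i) *(Moments)* $\mathbb E[Y_i(d)^4]\le C$ for each $d$.

(ii) *(Smoothness)* $\gamma_0$ is interior to the parameter set $\Gamma$, and each $g(d;\cdot)$ is continuously differentiable near $\gamma_0$.

(iii) *(Limiting variance)* $G=\mathbb E[\partial U_i(\gamma_0,\beta_0,\alpha_i)/\partial\gamma^\top]$ is invertible, and $\mathbb E[U_iU_i^\top]\to\Omega$.

The rate, mixing exponent, and moment order are weaker than in BY, who take $N/T\to\rho\in(0,\infty)$, $\mu>4(8+\nu)/\nu$, and $4+\nu$ outcome moments. Assumption 3(iii) says only that the variance in their theorem is well defined. Two further conditions used in their proof are made explicit above.

The first is Assumption 2(iv). It replaces their requirement that each likelihood contribution be strictly concave in $(\beta,\alpha)$. A function of the single index $V_{it}^\top\beta+\alpha$ can meet that requirement literally only if $p=0$, in which case our assumptions follow directly from theirs. For $p\ge1$, the result they take from Fernández-Val and Weidner (2016, Theorem 4.1) assumes a positive definite limiting information matrix. This implies Assumption 2(iv), as we check in Appendix C.1.

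The second is that $V_{it}$ belongs to the mixing process. BY state mixing for $(D_{it},X_{it})$ and apply it to functions of $(D_{it},V_{it})$. This is automatic when $V_{it}$ uses a bounded number of lags, or when longer summaries of the history are included in $X_{it}$. Appendix C.2 shows that the conclusion can fail if the dependence of $V_{it}$ on the history is left unrestricted.

### 4.2 Main Result

Say that $\gamma_0$ is *identified in* $\Gamma$ if $g$ is bounded on $\Gamma$ and $|\Psi|$ is bounded away from zero on $\Gamma$ outside each neighborhood of $\gamma_0$. This is the usual condition behind the appeal in BY to standard estimating-equation theory. It holds when $\Gamma$ is compact, $g$ is continuous, and $\gamma_0$ is the only zero of $\Psi$. We use it only to exclude distant roots, such as those that arise when $g(d;\gamma)=\gamma^2$.

**Theorem 1.** *Suppose that (3.1) and Assumptions 1–3 hold.*

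*(a) With probability approaching one, the first stage has a unique solution and (3.2) has a root. The root can be chosen so that $\hat\gamma\overset p\to\gamma_0$. If $\gamma_0$ is identified in $\Gamma$, every choice of root in $\Gamma$ is consistent.*

*(b) Every consistent root satisfies*

$$
\sqrt N(\hat\gamma-\gamma_0)=-G^{-1}\frac1{\sqrt N}\sum_{i=1}^NU_i+o_p(1)\ \overset d\to\ \mathcal N\big(0,\;G^{-1}\Omega\,G^{-\top}\big).
$$

The proof is in Appendix A. Taking $N/T\to\rho$ gives Theorem 1 of BY. They write the variance without the final transpose, which is needed when $G$ is not symmetric.

## 5 Conclusion

The large-sample theory of IPTW-FE needs only one fact about the first stage: after the slope is scaled by $\sqrt N$, the whole vector of estimates lies within $o_p(1)$ of an explicit point. Concavity gives this fact directly. The same argument shows that estimating the weights changes the normalized estimating equation by $O_p(T^{-1/2}+\sqrt N/T)$, so the theorem extends to panels with many more units than periods. Treatment windows that grow with $T$ would need further work, since our constants depend on $k$.

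## A Proofs

### A.1 Notation and Bounds

Write $\mathbb E_i=\mathbb E[\,\cdot\mid\alpha_i]$, $\langle x\rangle_i=T^{-1}\sum_tx_{it}$, and $\delta^2=1/T+N/T^2$, so that $\delta\to0$. Two kinds of variable recur.

- A *centered average* is $\langle\zeta\rangle_i$, where $\zeta_{it}$ is a scalar function of $(\alpha_i,Z_{it})$ with $|\zeta_{it}|\le C$ and $\mathbb E_i\zeta_{it}=0$.
- A *terminal variable* is a scalar function, the same for all $i$, of $(\alpha_i,Z_{i,T-k},\dots,Z_{i,T+1})$ for one fixed $d$.

Let $\eta_{it}=V_{it}^\top\beta_0+\alpha_i$. Positivity bounds both $\eta_{it}$ and $\eta_{it}+\epsilon V_{it,j}/2$ for each coordinate $j$. Hence $|\eta_{it}|+|V_{it}|\le C$.

The function $\log F$ is smooth with a strictly negative second derivative. That derivative is $-F(1-F)$ for the logit and $-F'(z)F(z)^{-2}\int_{-\infty}^zF$ for the probit. Since $1-F(z)=F(-z)$, on any fixed compact interval $\ell_{it}$ and its first three derivatives are bounded, and $-\ell_{it}''\ge c$.

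Define

$$
s_{it}=\ell_{it}'(\eta_{it}),\qquad w_{it}=-\ell_{it}''(\eta_{it}),\qquad H_i=\mathbb E_i\langle w\rangle_i\ge c,\qquad \xi_i=\langle s\rangle_i/H_i.
$$

The score $s_{it}$ equals $D_{it}-F(\eta_{it})$ times a function of $\eta_{it}$. By (3.1), $\mathbb E_i[s_{it}]=0$ and $\mathbb E_i[V_{it}s_{it}]=0$. In particular, $\xi_i$ is a centered average and $|\xi_i|\le C$. We measure the first-stage error by

$$
\hat\theta=(\hat b,\hat a_1,\dots,\hat a_N),\qquad \hat b=\sqrt N(\hat\beta-\beta_0),\qquad \hat a_i=\hat\alpha_i-\alpha_i-\xi_i.
$$

### A.2 Proof of Theorem 1

We use Lemmas 1 and 2, which are stated and proved in Appendix B. By Lemma 2, we may work on the event that the first stage has a unique solution and $|\hat\theta|\le1$.

**True weights.** We first verify the standard weighting identity

$$
\mathbb E[W_i\mathbf 1\{\underline D_i=d\}f(Y_i)]=\mathbb E[f(Y_i(d))]\qquad\text{for } f(y)=1\text{ and } f(y)=y. \tag{A.1}
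$$

Fix a full history $\overline d$ ending in $d$. Let $I_t=\mathbf 1\{\overline D_{it}=\overline d_t\}$ and $P_t=\mathbb P(D_{it}=d_t\mid\overline X_{it},\overline D_{i,t-1},\alpha_i)$. Assumption 1 gives

$$
\mathbb E[I_t/P_t\mid Y_i(\overline d),\overline X_{it},\overline D_{i,t-1},\alpha_i]=I_{t-1}.
$$

Applying this for $t=T,\dots,T-k$ yields $\mathbb E[W_iI_Tf(Y_i)]=\mathbb E[I_{T-k-1}f(Y_i(\overline d))]$. Summing over $\overline d_{T-k-1}$ proves (A.1). It follows that

$$
\Psi(\gamma)=-\sum_dh(d)\{g(d;\gamma)-g(d;\gamma_0)\},\qquad \mathbb E[U_i]=0,\qquad G=-\sum_dh(d)\,\partial_\gamma g(d;\gamma_0)^\top.
$$

**Estimated weights.** We claim that every terminal variable $R_i$ with $\|R_i\|_4\le C$ satisfies

$$
N^{-1/2}\sum_i(\hat W_i-W_i)R_i=O_p(\delta). \tag{A.2}
$$

The weight is a smooth function of $k+1$ indices. The fitted indices $\eta_{it}+\xi_i+\hat a_i+V_{it}^\top\hat b/\sqrt N$ lie in a fixed compact interval. Use the mean value theorem to remove $\hat a_i$ and $\hat b$, and then Taylor's theorem in $\xi_i$. This gives

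$$
\hat W_i-W_i=\dot W_i\xi_i+r_i,\qquad |r_i|\le C\big(\xi_i^2+|\hat a_i|+|\hat b|/\sqrt N\big),
$$

where $\dot W_i=-W_i\sum_{t=T-k}^Ts_{it}$ is bounded and terminal.

By Lemmas 1(a) and 2, $\sum_ir_i^2\le C(\sum_i\xi_i^4+|\hat\theta|^2)=O_p(\delta^2)$. By (2.1), the $r_i$ contribute $O_p(\delta)$ to (A.2).

The remaining terms $\dot W_iR_i\xi_i$ are i.i.d. across units. By the two parts of Lemma 1,

$$
\mathbb E\Big[\Big(N^{-1/2}\sum_i\dot W_iR_i\xi_i\Big)^2\Big]\le C\|R_i\|_4^2\|\xi_i\|_4^2+N\big(\mathbb E[\dot W_iR_i\xi_i]\big)^2\le \frac CT+\frac{CN}{T^2}.
$$

This proves (A.2).

**Consistency.** Let $\hat u=\hat\Psi(\gamma_0)$ and $\hat q_d=N^{-1}\sum_i\hat W_i\mathbf 1\{\underline D_i=d\}$. Then

$$
\hat\Psi(\gamma)=\hat u-\sum_d\hat q_d\,h(d)\{g(d;\gamma)-g(d;\gamma_0)\}. \tag{A.3}
$$

For each $d$, apply (A.2) to $\mathbf 1\{\underline D_i=d\}$ and to $\mathbf 1\{\underline D_i=d\}\{Y_i(d)-g(d;\gamma_0)\}$. With (A.1) and Chebyshev's inequality, we obtain

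$$
\hat q_d\overset p\to1,\qquad \sqrt N\hat u=N^{-1/2}\sum_iU_i+O_p(\delta)=O_p(1). \tag{A.4}
$$

Regard the right side of (A.3) as a function of the finite-dimensional vector $(\gamma,\hat u,\hat q)$. It is continuously differentiable near $(\gamma_0,0,\mathbf 1)$, where it vanishes and has the invertible $\gamma$-derivative $G$. The implicit function theorem and (A.4) therefore give a consistent root.

If $\gamma_0$ is identified in $\Gamma$, then (A.3) and (A.4) give $\sup_\Gamma|\hat\Psi-\Psi|\overset p\to0$. Any root in $\Gamma$ then satisfies $\Psi(\hat\gamma)\overset p\to0$ and so is consistent. This proves (a).

**Asymptotic expansion.** At a consistent root, (A.3) and the differentiability of $g$ give

$$
0=\hat u+\{G+o_p(1)\}(\hat\gamma-\gamma_0).
$$

Together with (A.4), this is the linear representation in (b). The $U_i$ are i.i.d. with mean zero, bounded fourth moments, and covariance tending to $\Omega$. Lyapunov's central limit theorem completes the proof. ∎

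## B Supporting Lemmas

### B.1 Lemmas

Both lemmas assume the treatment model in (3.1) and Assumption 2.

**Lemma 1.** *For any centered average $\langle\zeta\rangle_i$ and any square-integrable terminal variable $R_i$,*

$$
\text{(a)}\quad\|\langle\zeta\rangle_i\|_4\le CT^{-1/2},\qquad\qquad\text{(b)}\quad\big|\mathbb E[R_i\langle\zeta\rangle_i]\big|\le C\|R_i\|_2/T.
$$

**Lemma 2.** *The first-stage maximizer exists and is unique with probability approaching one, and $|\hat\theta|=O_p(\delta)$.*

We use the following covariance inequality (Hall and Heyde, 1980, Theorem A.5 and Corollary A.1). Suppose that $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\kappa$ for all $E\in\sigma(A)$ and $E'\in\sigma(B)$. Then

$$
|\mathrm{Cov}(A,B)|\le6\,\kappa^{1-1/q}\|A\|_\infty\|B\|_q,\qquad1<q\le\infty. \tag{B.1}
$$

### B.2 Proofs of the Lemmas

*Proof of Lemma 1.* Condition on $\alpha_i$. The mixing coefficient at any lag $m\ge0$ is at most $\kappa(m)=C(1+m)^{-\mu}$.

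Part (a) is a classical counting argument (compare Billingsley, 1995, Section 27). Take $t_1\le t_2\le t_3\le t_4$ with successive gaps $m_1,m_2,m_3$. Split the product at its largest gap and apply (B.1) with $q=\infty$. If that gap is the middle one, apply (B.1) to each of the two pairs as well. This gives

$$
|\mathbb E_i[\zeta_{it_1}\zeta_{it_2}\zeta_{it_3}\zeta_{it_4}]|\le C\kappa(\max_jm_j)+C\kappa(m_1)\kappa(m_3).
$$

At most $3T(m+1)^2$ such quadruples have largest gap $m$. Since $\mu>2$,

$$
T^4\,\mathbb E_i[\langle\zeta\rangle_i^4]\le CT\sum_{m<T}(m+1)^2\kappa(m)+CT^2\Big(\sum_{m\ge0}\kappa(m)\Big)^2\le CT^2.
$$

For (b), inequality (B.1) with $q=2$ gives

$$
|\mathbb E_i[R_i\zeta_{it}]|\le C\,\kappa\big(\max\{T-k-t,0\}\big)^{1/2}\,(\mathbb E_iR_i^2)^{1/2}.
$$

The factors $\kappa(\cdot)^{1/2}$ have a bounded sum over $t$, because $\mu>2$ and $k$ is fixed. Averaging over $\alpha_i$ proves both parts. ∎

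*Proof of Lemma 2.* In the coordinates $\theta=(b,a)\in\mathbb R^{p+N}$, the first stage maximizes the concave function

$$
Q(\theta)=\frac1T\sum_{i,t}\ell_{it}\big(\eta_{it}+\xi_i+a_i+V_{it}^\top b/\sqrt N\big).
$$

**Gradient at zero.** Let $x_{it}$ be either 1 or a coordinate of $V_{it}$. By Taylor's theorem,

$$
\frac1T\sum_tx_{it}\ell_{it}'(\eta_{it}+\xi_i)=\underbrace{\langle xs\rangle_i-\xi_i\,\mathbb E_i\langle xw\rangle_i}_{A_i}+B_i,\qquad
|B_i|\le|\xi_i|\,\big|\langle xw\rangle_i-\mathbb E_i\langle xw\rangle_i\big|+C\xi_i^2.
$$

The variables $A_i$, $\xi_i$, and $\langle xw\rangle_i-\mathbb E_i\langle xw\rangle_i$ are centered averages. Thus $\mathbb EA_i=0$, and Lemma 1(a) gives $\mathbb EA_i^2\le C/T$ and $\mathbb EB_i^2\le C/T^2$.

When $x=1$, the definition of $\xi_i$ makes $A_i=0$, so $\partial_{a_i}Q(0)=B_i$. When $x$ is the $j$th coordinate of $V$, we have $\partial_{b_j}Q(0)=N^{-1/2}\sum_i(A_i+B_i)$. The $A_i$ are independent, and $(N^{-1/2}\sum_iB_i)^2\le\sum_iB_i^2$. Summing over all $N+p$ coordinates gives

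$$
\mathbb E|\nabla Q(0)|^2\le C(1/T+N/T^2)=C\delta^2. \tag{B.2}
$$

**Curvature on the unit ball.** For $|\theta|\le1$, every argument of $\ell_{it}$ in $Q$ lies in a fixed compact interval. Hence, in any direction $v=(b,a)$,

$$
-v^\top\nabla^2Q(\theta)v\ge\frac cT\sum_{i,t}\Big(a_i+\frac{V_{it}^\top b}{\sqrt N}\Big)^2=c\Big\{b^\top Sb+\sum_i\Big(a_i+\frac{\langle V\rangle_i^\top b}{\sqrt N}\Big)^2\Big\}.
$$

The matrix $S$ is an average of $N$ bounded i.i.d. matrices, so $S-\mathbb ES\overset p\to0$. By Assumption 2(iv), $S\succeq cI$ with probability approaching one. Boundedness of $V_{it}$ also gives

$$
|a|^2\le2\sum_i\big(a_i+\langle V\rangle_i^\top b/\sqrt N\big)^2+C|b|^2.
$$

So there is a constant $c_0>0$ such that, with probability approaching one, $-\nabla^2Q\succeq2c_0I$ throughout the unit ball. On that event,

$$
Q(\theta)-Q(0)\le|\nabla Q(0)|\,|\theta|-c_0|\theta|^2\qquad\text{for }|\theta|\le1. \tag{B.3}
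$$

**Location of the maximizer.** By (B.2), $|\nabla Q(0)|<c_0$ with probability approaching one. Then (B.3) gives $Q<Q(0)$ on the unit sphere, and concavity extends this inequality to every point outside it. The global maximum is therefore attained inside the ball, where strict concavity makes the maximizer unique. Since $Q(\hat\theta)\ge Q(0)$, inequality (B.3) yields $|\hat\theta|\le|\nabla Q(0)|/c_0=O_p(\delta)$. ∎

## C Additional Results on the Assumptions

### C.1 Within-unit Variation

With unit effects only, the information for $\beta$ after removing the intercepts is

$$
\mathcal I=\mathbb E\Big[\frac1T\sum_tw_{it}(V_{it}-\Xi_i)(V_{it}-\Xi_i)^\top\Big],\qquad\Xi_i=\mathbb E_i\langle wV\rangle_i/H_i.
$$

The center $\Xi_i$ minimizes this weighted mean square among functions of $\alpha_i$. Replace it by $\mathbb E_i\langle V\rangle_i$ and use $w_{it}\le C$. For $|b|=1$, Lemma 1(a), whose proof does not use Assumption 2(iv), gives

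$$
b^\top\mathcal Ib\le C\,b^\top\mathbb E[S]b+C\,\mathbb E\big|\langle V\rangle_i-\mathbb E_i\langle V\rangle_i\big|^2\le C\,b^\top\mathbb E[S]b+C/T.
$$

A positive definite limit for $\mathcal I$ therefore implies Assumption 2(iv).

### C.2 Mixing of the Regressors

The following example shows that mixing of $(D_{it},X_{it})$ is not enough when $V_{it}$ is an arbitrary function of the history.

Take the probit model with $N=T$, $k=0$, $p=1$, and $\beta_0=1$. Let $\alpha_i$ be uniform on $\{0,1\}$, and set $Y_i(\overline d)=1-2\alpha_i$, $g(d;\gamma)=\gamma$, and $h(d)=d$, so that $\gamma_0=0$. Let $X_{it}=(\alpha_i,\mathbf 1\{t=T\},e_{it},e_{it}')$, where all $e_{it}$ and $e_{it}'$ are independent random signs. Put $V_{it}=e_{it}$ for $t<T$ and

$$
V_{iT}=\mathbf 1\{\alpha_i=0,\ M_i>0\}\prod_{t\le T}e_{it}',\qquad M_i=\sum_{t<T}s_{it}.
$$

If any one period is omitted, the remaining $(D_{it},X_{it})$ are independent given $\alpha_i$. This is because the missing sign randomizes the product and $F(1)+F(-1)=2F(0)$. Their mixing coefficients thus vanish beyond lag one, and all of our assumptions hold except the mixing of $V_{it}$.

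Lemma 1(a) still holds, since the first $T-1$ terms are conditionally independent and the last is bounded. Lemma 2 therefore holds too. Only Lemma 1(b) is lost, and the calculation in Appendix A gives

$$
\sqrt N\hat\gamma=N^{-1/2}\sum_iU_i+\sqrt N\,\mathbb E[\dot W_iD_{iT}Y_i\xi_i]+o_p(1).
$$

Let $\lambda=F'/F$ and $\Delta=\{\lambda(1)+\lambda(-1)\}/2-\lambda(0)\approx0.108$. Given the history before $D_{iT}$, the mean of $\dot W_iD_{iT}$ is $-\lambda(\eta_{iT})$. Since $\mathbb E_iM_i=0$,

$$
\mathbb E[\dot W_iD_{iT}Y_i\xi_i]=-\frac{\Delta}{2T}\,\mathbb E\big[\max(M_i,0)/H_i\bigm|\alpha_i=0\big]+O(1/T).
$$

Given $\alpha_i=0$, the variable $M_i$ is a sum of $T-1$ bounded, nondegenerate, i.i.d. terms with mean zero. The conditional expectation on the right therefore has exact order $\sqrt T$, and $\sqrt N\hat\gamma$ has a bias that does not vanish.
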